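# Copositive certificates of optimal degree for all non-negative polynomials on generic semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuryatnikova, Vera and Zuluaga proved that a polynomial which is positive on $S=\{x\in\mathbb R^n_+: h_1(x)\ge0,\dots,h_m(x)\ge 0\}$, and also positive at infinity, has a copositive certificate of small known degree. We show that both positivity assumptions can be dropped when the constraints are generic. For generic constraints of degree at most $d$, every polynomial of degree at most $s$ that is non-negative on $S$ has a certificate of degree $d+\max\{s,d\}$, where each $h_j$ counts with its own degree. For $s\le d$ this is the degree in their theorem. The excluded constraints depend on $s$ but not on the polynomial. Unless $s=d=1$, no smaller bound in terms of $s$ and $d$ is possible. More generally, for constraints satisfying an explicit transversality condition, degree $d+\max\{s+c,d\}$ suffices outside a set of codimension greater than $c$, and degree $s+md+n(d-1)$ always suffices.

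**Keywords:** Certificates of Non-negativity; Copositive Polynomials; Degree Bounds; Polynomial Optimization.

## 1 Introduction

A polynomial is *copositive* if it takes no negative value on the non-negative orthant. Let $h=(h_1,\dots,h_m)$ be polynomials of degrees $d_1,\dots,d_m\ge1$, let $d=\max_j d_j$, and put
$$S(h)=\{x\in\mathbb R^n_+ : h(x)\ge 0\}.$$
Write $e$ for the all-ones vector. A *copositive certificate* for a polynomial $p$ is an identity
$$(1+e^\top x)^k\,p(x)=F(x,h(x)),\qquad k\in\mathbb N,\quad F(x,u)\text{ copositive}.\tag{1}$$
It proves that $p\ge0$ on $S(h)$. The *degree of the certificate* is the degree of $F$ when $u_j$ is given weight $d_j$. This number also bounds the ordinary degree of $F$.

Kuryatnikova, Vera and Zuluaga [6] call $p$ *strongly positive* if two conditions hold. First, $p>0$ on $S(h)$. Second, the leading form of $p$ is positive at every non-zero $x\ge 0$ at which the leading forms of all the $h_j$ are non-negative. Their main theorem [6, Thm. 1] gives each strongly positive $p$ a certificate of degree $2d_{\max}$, with $k=2d_{\max}-\deg p$, where $d_{\max}=\max\{d,\lceil \deg p/2\rceil\}$.

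Strong positivity excludes the whole boundary of the cone of non-negative polynomials. In particular it excludes $p-\inf_{S(h)}p$, which is the polynomial one must certify to prove optimality. We show that for generic $h$ the entire closed cone has certificates, and that their degree is still independent of $n$ and $m$.

### 1.1 Certificates for polynomials with zeros

The lifting in [6] was developed further in the journal version [7], and made quantitative on compact sets in [5, Thm. 2]. These results also assume strict positivity.

Sums of squares can accommodate zeros under additional hypotheses. Marshall [10] and Nie [11] assume an Archimedean description and optimality conditions at each zero. Mai, Lasserre and Magron [9] allow unbounded sets but perturb the polynomial. Some restriction is needed: on a set of dimension at least three, a finitely generated preordering never contains all non-negative polynomials [14].

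Finding $F$ in (1) amounts to extending a non-negative function from the graph of $h$ to the orthant. Scheiderer [14] proved an extension theorem for non-negative functions on nonsingular curves. Baldi et al. [1, Sec. 5] extend certain non-negative quadrics from a curve to a larger variety. We know of no earlier result giving certificates (1) for all non-negative polynomials on generic sets with a degree independent of the dimension.

Our proofs borrow several ideas.

- The polynomial $F$ that we construct is an augmented Lagrangian whose multipliers depend on $x$, as in Fletcher [3].
- Proposition 1 is modeled on Rockafellar's link between augmented Lagrangians and second-order stability under perturbations [13].
- Polynomial expressions for Lagrange multipliers are due to Nie [12]. Ours are of his type when only the scalings of Lemma 2 are used.
- Sard-type genericity arguments in optimization appear in Spingarn and Rockafellar [15].
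- The exchange between codimension and degree adapts Green's proof of the explicit Noether–Lefschetz theorem [4].

### 1.2 Contribution

**Existence of certificates.** Theorem 1 concerns *nondegenerate* constraints, a generic transversality condition given in Definition 1. For $p$ of degree $s\ge1$ it yields the last three rows below.

| Constraints $h$ | Polynomial $p$ | Degree |
|---|---|---|
| arbitrary [6] | strongly positive | $\max\{2d,2\lceil s/2\rceil\}$ |
| generic | non-negative | $d+\max\{s,d\}$ |
| nondegenerate, outside a set of codimension $>c$ | non-negative | $d+\max\{s+c,d\}$ |
| nondegenerate | non-negative | $s+\sum_j d_j+n(d-1)$ |

The exceptional sets depend on $s$ but not on $p$. Thus $p$ may have infinitely many zeros, arbitrarily degenerate, and may vanish at infinity. For $s\le d$, the second row has exactly the degree and the exponent $k$ of [6]. For $s>d$, the degree is larger by at most $d$. Some hypothesis on $h$ is necessary (Section 3.3). Theorem 2 treats subsets of $\mathbb R^n$, with $1+\|x\|^2$ in place of $1+e^\top x$.

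**Optimality of the degrees.** As bounds independent of $n$ and $m$, the second row is optimal for all $(s,d)\ne(1,1)$, and the third is optimal for all $c$ when $s=1$ and $d\ge2$ (Theorem 3). For linear $p$, $n\ge2$ and constraints of equal even degree $d$, the last row is optimal up to a factor that tends to $2$ as $d\to\infty$ (Theorem 4).

**Polynomial optimization.** On a generic feasible set, the copositive reformulation of the above degree is exact for every objective of degree at most $s$. Its value is attained whenever it is finite (Section 5).

## 2 Preliminaries

Let $\mathbb R_k[x]$ be the space of real polynomials of degree at most $k$ in $x=(x_1,\dots,x_n)$. Let $\mathcal P_k(S)$ be the cone of those that are non-negative on $S$. We fix positive integers $n,m,d_1,\dots,d_m$, write $d=\max_jd_j$, and put
$$\mathcal H=\mathbb R_{d_1}[x]\times\dots\times\mathbb R_{d_m}[x].$$
Unit vectors are denoted by $e_j$. Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$, and let $\rho(x)=1+\sum_i|x_i|$. Then
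$$|f(x)|\le \|f\|\,\rho(x)^k\qquad\text{for } f\in\mathbb R_k[x],\ x\in\mathbb R^n.\tag{2}$$
We refer to [2] for standard facts on semialgebraic sets.

Every certificate contains Lagrange multipliers. This fact underlies most of our lower bounds.

**Lemma 1.** *Let (1) be a certificate of degree at most $D$, and put $\lambda_j(x)=\frac{\partial F}{\partial u_j}(x,h(x))$. Then $\deg\lambda_j\le D-d_j$. If $z\in S(h)$ is a zero of $p$ with positive coordinates, then*
$$\lambda_j(z)h_j(z)=0\ \text{ for all }j,\qquad (1+e^\top z)^k\nabla p(z)=\sum_j\lambda_j(z)\nabla h_j(z).$$

*Proof.* The degree bound is immediate. The point $(z,h(z))$ minimizes $F$ on the orthant, so the derivatives of $F$ along the positive coordinates of this point vanish. This gives the first identity, and differentiating (1) gives the second. ∎

### 2.1 Nondegeneracy

For $h\in\mathcal H$, let $H_j(x_0,x)=x_0^{d_j}h_j(x/x_0)$ and $H=(H_1,\dots,H_m)$. We write $\mathbb P^n$ for complex projective space.

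**Definition 1.** The tuple $h$ is *nondegenerate at* $\zeta\in\mathbb P^n$ if those forms among $x_0,\dots,x_n,H_1,\dots,H_m$ that vanish at $\zeta$ have linearly independent gradients there. It is *nondegenerate* if this holds at every $\zeta$.

Since $\mathbb P^n$ is complete, the degenerate tuples form an algebraic subset of $\mathcal H$. We call $\zeta$ a *base point* of a subspace $W\subseteq\mathcal H$ if the values at $\zeta$ of the homogenized tuples in $W$ do not span $\mathbb C^m$.

**Lemma 2.** *If $h$ is nondegenerate, then the span $W_h$ of the tuples $x_i\,\partial h/\partial x_i$ $(1\le i\le n)$ and $h_je_j$ $(1\le j\le m)$ has no base point.*

*Proof.* Suppose that $\mu\in\mathbb C^m$ annihilates all their homogenized values at $\zeta$. Then $\mu_jH_j(\zeta)=0$ for all $j$, and $\zeta_i\sum_j\mu_j\partial_iH_j(\zeta)=0$ for $i\ge1$. By Euler's identity the last equation also holds for $i=0$. Hence $\sum_j\mu_j\nabla H_j(\zeta)$ is a combination of the gradients of the coordinates that vanish at $\zeta$. Nondegeneracy forces $\mu=0$. ∎

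We also need the following form of Bertini's theorem.

**Lemma 3.** *Let $\mathcal A=h^0+L$ be an affine subspace of $\mathcal H$, and suppose that all base points of $L$ lie in a finite set $\Gamma$. Then every $h\in\mathcal A$ outside a proper algebraic subset is nondegenerate at all points outside $\Gamma$. In particular, the degenerate tuples form a proper algebraic subset of $\mathcal H$.*

*Proof.* Fix $J\subseteq\{1,\dots,m\}$. Let $O$ consist of the points of $\mathbb P^n\setminus\Gamma$ with a prescribed set of zero coordinates. The equations $H_j(\zeta)=0$, $j\in J$, have full rank in $h$, so they define a smooth subvariety of $O\times\mathcal A_{\mathbb C}$. Its projection to $\mathcal A_{\mathbb C}$ is a submersion at $(\zeta,h)$ exactly when the differentials of these $H_j$ along $O$ are independent. By the algebraic Sard theorem, the critical values lie in a proper algebraic subset of $\mathcal A_{\mathbb C}$, and such a subset cannot contain $\mathcal A$. There are finitely many choices of $J$ and $O$. ∎

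## 3 Copositive certificates for non-negative polynomials

We obtain the certificate by moving the constraints and letting $p$ move with them. Fix $s\ge1$ and put
$$\mathcal K=\{(h,p)\in\mathcal H\times\mathbb R_s[x]: p\in\mathcal P_s(S(h))\}.$$
This set is semialgebraic by the Tarski–Seidenberg theorem.

**Definition 2.** A *deformation* of $(h,p)\in\mathcal K$ is a $C^2$ map $\tau\mapsto(h^\tau,p^\tau)\in\mathcal K$, defined near $0\in\mathbb R^l$, that takes the value $(h,p)$ at $0$. We denote its partial derivatives at $0$ by $(g^a,f^a)\in\mathcal H\times\mathbb R_s[x]$, for $a=1,\dots,l$. Its *space of directions* is $W=\operatorname{span}\{g^1,\dots,g^l\}$.

**Proposition 1.** *Consider a deformation of $(h,p)$. Let $\kappa\ge d$, and let $q\in\mathbb R_\kappa[x]$ satisfy $q\ge\gamma\rho^\kappa$ on $\mathbb R^n_+$ for some $\gamma>0$. Suppose that there are $v_{aj}\in\mathbb R_{\kappa-d_j}[x]$ with*
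$$q\,e_j=\sum_a v_{aj}\,g^a\qquad(j=1,\dots,m).\tag{3}$$
*Put $\lambda_j=\sum_av_{aj}f^a\in\mathbb R_{s+\kappa-d_j}[x]$. Then there is $C>0$ such that, for all $x\in\mathbb R^n_+$ and $u\in\mathbb R^m_+$,*
$$qp+\sum_j\lambda_j\,(u_j-h_j)+C\sum_j\rho^{\,s+\kappa-2d_j}(u_j-h_j)^2\ge0.\tag{4}$$

*Proof.* Fix $x$ and $u$. All constants below are independent of them. Write $\rho=\rho(x)$, and define $\omega\in\mathbb R^m$ and $V\in\mathbb R^{l\times m}$ by
$$\omega_j=\frac{u_j-h_j(x)}{\rho^{d_j}},\qquad V_{aj}=\frac{v_{aj}(x)\rho^{d_j}}{q(x)}.$$
By (2), $|V_{aj}|\le\|v_{aj}\|/\gamma$. Hence the functions
$$\Phi_i(\xi)=\frac{h_i^{V\xi}(x)-h_i(x)}{\rho^{d_i}},\qquad \psi(\xi)=\frac{p^{V\xi}(x)}{\rho^s}$$
are defined on a ball $\|\xi\|\le\varepsilon$ in $\mathbb R^m$ of constant radius. By (2) again, they and their first two derivatives are bounded there by a constant.

Identity (3) says that the Jacobian of $\Phi$ at $0$ is the identity matrix. Therefore, for a constant $A>0$,
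$$\|\Phi(\xi)-\xi\|\le A\|\xi\|^2,\qquad |\psi(\xi)-\psi(0)-\nabla\psi(0)^\top\xi|\le A\|\xi\|^2.$$

Let $\delta=\min\{\varepsilon/2,1/(4A)\}$, and assume first that $\|\omega\|\le\delta$. The map $\xi\mapsto\omega+\xi-\Phi(\xi)$ sends the ball $\|\xi\|\le2\|\omega\|$ into itself. By Brouwer's theorem it has a fixed point $\xi$. This point satisfies $\Phi(\xi)=\omega$ and $\|\xi-\omega\|\le4A\|\omega\|^2$.

The equation $\Phi(\xi)=\omega$ means that $h^{V\xi}(x)=u\ge0$. Thus $x\in S(h^{V\xi})$, and so $\psi(\xi)\ge0$. Consequently
$$\psi(0)+\nabla\psi(0)^\top\omega+C'\|\omega\|^2\ge0\tag{5}$$
for a constant $C'$. If $\|\omega\|>\delta$, then (5) holds after enlarging $C'$, because $\psi(0)$ and $\nabla\psi(0)$ are bounded.

Finally, $\psi(0)=p(x)/\rho^s$ and $\partial_j\psi(0)=\lambda_j(x)\rho^{d_j-s}/q(x)$. Multiply (5) by $q(x)\rho^s$ and use $q(x)\le\|q\|\rho^\kappa$ in the last term. This gives (4). ∎

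To solve (3) in low degree we need many directions. For most $h$, every non-negative polynomial has a deformation that provides them.

**Lemma 4.** *For each integer $c\ge0$ there is a closed semialgebraic set $\mathcal E_c\subset\mathcal H$, empty or of codimension greater than $c$, with the following property. If $h\notin\mathcal E_c$ and $p\in\mathcal P_s(S(h))$, then $(h,p)$ has a deformation whose space of directions has codimension at most $c$ in $\mathcal H$.*

*Proof.* Let $\mathrm{pr}(h,p)=h$. Every semialgebraic set is a finite union of connected semialgebraic analytic submanifolds [2, Prop. 2.9.10]. On such a manifold, the points where the differential of $\mathrm{pr}$ has less than its maximal rank form a semialgebraic set of smaller dimension. By induction on dimension, $\mathcal K$ is therefore a finite union of semialgebraic analytic submanifolds $\mathcal K_i$ on which $\mathrm{pr}$ has constant rank $r_i$. By the constant rank theorem, $\dim\mathrm{pr}(\mathcal K_i)=r_i$.

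Let $\mathcal E_c$ be the closure of the union of the sets $\mathrm{pr}(\mathcal K_i)$ with $r_i<\dim\mathcal H-c$. Taking the closure does not increase the dimension. If $h\notin\mathcal E_c$ and $(h,p)\in\mathcal K_i$, then $r_i\ge\dim\mathcal H-c$. A local parametrization of $\mathcal K_i$ at $(h,p)$ is the required deformation. ∎

Next we turn codimension into degree. Put
$$c_*=\sum_jd_j+(n-1)d-n\ \ge 0.$$
For $m=1$, the first bound below is Green's [4], whose argument we follow, and the second is Macaulay's.

**Proposition 2.** *Let $W\subseteq\mathcal H$ be a subspace without base points. If $t\ge\operatorname{codim}W$ or $t\ge c_*$, then the multiplication map*
$$\mathbb R_t[x]\otimes W\to\prod_i\mathbb R_{t+d_i}[x]$$
*is onto.*

*Proof.* We may complexify. Then $\mathcal H=H^0(\mathbb P^n,\mathcal G)$, where $\mathcal G=\bigoplus_j\mathcal O(d_j)$. The evaluation map $W\otimes\mathcal O\to\mathcal G$ is onto, so its kernel $M$ is a vector bundle. It suffices to show that $H^1(M(t))=0$.

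A coherent sheaf $E$ on $\mathbb P^n$ is *$r$-regular* if $H^i(E(r-i))=0$ for all $i\ge1$. We use two facts from [8, Sec. 1.8]. An $r$-regular sheaf is $(r+1)$-regular. The $k$-th exterior power of a $1$-regular vector bundle is $k$-regular.

*The first bound.* Let $c=\operatorname{codim}W$, and choose $\mathcal H=W_0\supset\dots\supset W_c=W$ with steps of codimension one. Let $M_i$ be the kernel of the surjection $W_i\otimes\mathcal O\to\mathcal G$.

The bundle $M_0$ is $1$-regular. Indeed, $H^1(M_0)=0$ because $W_0=H^0(\mathcal G)$. For $i\ge2$, both $H^{i-1}(\mathcal G(1-i))$ and $H^i(\mathcal O(1-i))$ vanish.

We claim that $\Lambda^kM_i$ is $(k+i)$-regular for all $k\ge1$. This holds for $i=0$. It also holds for large $k$, when the bundle is zero. Since $M_{i-1}/M_i\cong\mathcal O$, there are exact sequences
$$0\to\Lambda^{k+1}M_i\to\Lambda^{k+1}M_{i-1}\to\Lambda^kM_i\to0.$$
Use ascending induction on $i$ and descending induction on $k$. The left term is $(k+i+1)$-regular and the middle term is $(k+i)$-regular. The long exact sequence shows that the right term is $(k+i)$-regular, which proves the claim. Hence $M=M_c$ is $(c+1)$-regular, and $H^1(M(t))=0$ for $t\ge c$.

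*The second bound.* The Buchsbaum–Rim complex of a surjection of vector bundles is exact [8, App. B.2]. Here it gives a resolution $\cdots\to C_2\to C_1\to M\to0$ with
$$C_i=\Lambda^{m+i}W\otimes(\operatorname{Sym}^{i-1}\mathcal G)^*\otimes(\det\mathcal G)^*.$$
Thus $H^1(M(t))=0$ provided that $H^i(C_i(t))=0$ for all $i\ge1$. Each $C_i$ is a sum of line bundles, so only $i=n$ needs checking. The summands of $C_n(t)$ have degree at least $t-\sum_jd_j-(n-1)d$. For $t\ge c_*$ this is at least $-n$, so their $n$-th cohomology vanishes. ∎

We can now prove the main result.

**Theorem 1.** *Let $s\ge1$ and $c\ge0$ be integers, and put*
$$D_c=d+\max\{s+c,\,d\}.$$
*There is a closed semialgebraic set $\mathcal E_c\subset\mathcal H$, empty or of codimension greater than $c$, such that the following holds for every nondegenerate $h\notin\mathcal E_c$. Every $p\in\mathcal P_s(S(h))$ has a copositive certificate*
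$$(1+e^\top x)^{D_c-s}\,p(x)=F(x,h(x))\tag{6}$$
*of degree at most $D_c$, with $F$ quadratic in $u$.*

*For $c\ge c_*$ one can take $\mathcal E_c=\emptyset$. In particular, degree $D_{c_*}=s+\sum_jd_j+n(d-1)$ suffices for every nondegenerate $h$.*

*Proof.* If $c<c_*$, take $\mathcal E_c$ and a deformation $(h^\tau,p^\tau)$ from Lemma 4. If $c\ge c_*$, take $\mathcal E_c=\emptyset$ and the constant deformation.

Positive scalings of the variables and of the constraints preserve $\mathcal K$. For small $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R^m$, write $x^{(\alpha)}=((1+\alpha_i)x_i)_i$. Then
$$(\tau,\alpha,\beta)\mapsto\Big(\big((1+\beta_j)\,h_j^\tau(x^{(\alpha)})\big)_j,\ p^\tau(x^{(\alpha)})\Big)$$
is again a deformation of $(h,p)$. Its space of directions $W$ contains $W_h$, so it has no base point by Lemma 2. If $c<c_*$, then also $\operatorname{codim}W\le c$. In both cases Proposition 2 applies to every $t\ge c$.

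Let $\kappa=D_c-s$ and $q=(1+e^\top x)^\kappa$. Since $\kappa-d_j\ge c$, Proposition 2 with $t=\kappa-d_j$ solves (3). Take $\lambda_j$ and $C$ from Proposition 1, and put
$$F(x,u)=q\,p+\sum_j\lambda_j\,(u_j-h_j)+C\sum_j(1+e^\top x)^{D_c-2d_j}(u_j-h_j)^2.$$
This is a polynomial because $D_c\ge2d$, and it is copositive by (4). It satisfies (6). Since $\deg\lambda_j\le D_c-d_j$, its weighted degree is at most $D_c$. ∎

**Remark 1.** Proposition 1 also recovers [6, Thm. 1]. If $p$ is strongly positive of degree $s$, its homogenization is positive on the compact set $\{\zeta\in\mathbb R^{n+1}_+:e^\top\zeta=1,\ H(\zeta)\ge0\}$. So $h$ can move in all directions while $p$ stays fixed. Then (4) holds with $q=(1+e^\top x)^d$ and all $\lambda_j=0$. Rescaling it by a power of $1+e^\top x$ gives a certificate of any degree $D\ge\max\{s,2d\}$.

### 3.1 Sets that are not contained in the orthant

**Theorem 2.** *Let $s\ge1$, $c\ge0$ and $k=\lceil(c+d)/2\rceil$. Put $D=\max\{2d,\,2k+2\lceil s/2\rceil\}$, so that $D\le D_c+2$. There is a closed semialgebraic set $\mathcal E'_c\subset\mathcal H$, empty or of codimension greater than $c$, and empty if $c\ge c_*$, with the following property. If $h\notin\mathcal E'_c$ is nondegenerate and $p\in\mathbb R_s[x]$ is non-negative on $\{x\in\mathbb R^n:h(x)\ge0\}$, then*
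$$(1+\|x\|^2)^k\,p(x)=F(x,h(x)),$$
*where $F\ge0$ on $\mathbb R^n\times\mathbb R^m_+$ and $F$ has weighted degree at most $D$. In particular, $F(y-z,u)$ is copositive.*

*Proof.* Replace $\mathbb R^n_+$ by $\mathbb R^n$ in the definition of $S(h)$ and in Proposition 1. The proofs of Proposition 1 and Lemma 4 are unchanged, and positive scalings still preserve $\mathcal K$. Follow the proof of Theorem 1 with $\kappa=2k$ and $q=(1+\|x\|^2)^k$. This $q$ is admissible because $\rho^2\le(n+1)(1+\|x\|^2)$. In (4), bound $\rho^{s+\kappa-2d_j}$ above by a constant multiple of the polynomial $(1+\|x\|^2)^{D/2-d_j}$. ∎

### 3.2 Generic constraints

**Corollary 1.** *For each $s\ge1$ there is a dense open semialgebraic set of tuples $h\in\mathcal H$ for which every $p\in\mathcal P_s(S(h))$ has a certificate of degree at most $d+\max\{s,d\}$.*

*Proof.* Apply Theorem 1 with $c=0$, and Lemma 3. ∎

The next criterion does not mention the exceptional sets, and it covers all $s$ at once.

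**Corollary 2.** *Let $h$ be nondegenerate, and suppose that its coefficients have transcendence degree at least $\dim\mathcal H-c$ over $\mathbb Q$. Then, for every $s\ge1$, every $p\in\mathcal P_s(S(h))$ has a certificate of degree at most $d+\max\{s+c,d\}$.*

*Proof.* Fix $s$, and let $B$ be the set of nondegenerate tuples for which the conclusion of Theorem 1 fails. By quantifier elimination, $B$ is semialgebraic and defined over $\mathbb Q$. Assume that it is not empty. Since $B\subseteq\mathcal E_c$, its projection onto any $\dim\mathcal H-c$ coordinates has empty interior. Each such projection therefore lies in the zero set of a non-zero rational polynomial. Hence $h\notin B$. ∎

### 3.3 Examples

**Example 1** (A real degeneracy). Let $h=(x-1)^3$ and $p=x-1$. Then $p\ge0$ on $S(h)$. Lemma 1 at $z=1$ excludes a certificate of any degree.

**Example 2** (A complex degeneracy). Let $h=(x_1-1)(1+x_2^2)$ and $p=x_1-1$. The gradient of $h$ has no real zero. A certificate would nevertheless give $(2+t)^k=\lambda_1(1,t)(1+t^2)$ for all $t>0$, by Lemma 1. This polynomial identity fails at $t=\sqrt{-1}$.

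**Example 3** (The multiplier in Theorem 2). For subsets of $\mathbb R^n$, [6, Thm. 3] substitutes $x=y-z$ and uses the multiplier $(1+e^\top y+e^\top z)^{2d_{\max}-\deg p}$. The substitution does not preserve strong positivity, and that statement fails for $h=1-x^2$ and $p=2+x$. It would give a copositive $F$ of ordinary degree at most $4$ with
$$F(t+x,t,1-x^2)=(1+2t+x)^3(2+x).$$
In $F(t+x,t,u)$, the coefficient of $t^4$ is constant, so it is $0$. The coefficient of $t^3$ is affine in $(x,u)$, so it is $8(2+x)$. Then $F(t-3,t,0)<0$ for large $t$, a contradiction. For this reason we compare our results with [6, Thm. 1], and use a different multiplier in Theorem 2.

## 4 Lower bounds on the degree

In this section all $d_j$ equal $d$, and the exponent $k$ in (1) is arbitrary.

### 4.1 Bounds independent of the dimension

**Theorem 3.** *Suppose that either $c=0$ and $(s,d)\ne(1,1)$, or $c\ge0$, $s=1$ and $d\ge2$. Then for some $n\le2$ and some $m$ there is a non-empty submanifold of $\mathcal H$, of codimension at most $c$ and consisting of nondegenerate tuples, with the following property. For each of its points $h$, some $p\in\mathcal P_s(S(h))$ has no certificate of degree less than $D_c$.*

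The proof uses a stability lemma in the plane. Call a zero $z\in S(h)$ of $p$ a *corner* if:

- $z$ has positive coordinates;
- exactly two constraints vanish at $z$, and their gradients are independent;
- $\nabla p(z)$ is a combination of these two gradients with positive coefficients.

For $h'$ near $h$, the two perturbed constraints meet at a nearby point $z(h')$ that depends smoothly on $h'$.

**Lemma 5.** *Let $n=2$. Suppose that at each non-zero $x\ge0$ the degree-$d$ part of some $h_j$ is negative. Let $p\in\mathcal P_s(S(h))$ have finitely many zeros $z_i$ in $S(h)$, all of them corners. If $(h',p')$ is close enough to $(h,p)$ and $p'$ vanishes at all the points $z_i(h')$, then $p'\in\mathcal P_s(S(h'))$ and these points are corners for $(h',p')$.*

*Proof.* The corner conditions persist by continuity. Suppose that non-negativity fails along a sequence $(h',p')\to(h,p)$, at points $x'\in S(h')$ with $p'(x')<0$. The hypothesis on the degree-$d$ parts keeps the points $x'$ bounded. A subsequence therefore tends to some $z_i$. Along a further subsequence, the direction of $x'-z_i(h')$ tends to a unit vector $v$. Then $\nabla h_j(z_i)^\top v\ge0$ for both active constraints, while $\nabla p(z_i)^\top v\le0$. This is impossible at a corner. ∎

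*Proof of Theorem 3.* We give three constructions. Use (a) when $D_c=2d$ and $d\ge2$. In the remaining cases, use (b) if $s\ge2$ and (c) if $s=1$. Constructions (a) and (b) give open sets, from which the degenerate tuples can be removed by Lemma 3.

**(a) Degree $2d$ is needed on an open set if $d\ge2$.** Let $n=m=1$ and $p=x-1$. Take $h$ close to $x(x-2)(1+x)^{d-2}$, with $h(0)<0$. Then $h<0$ on $[0,1]$, so $p\ge0$ on $S(h)$. Also $h\ge1$ on $[3,4]$.

A certificate of degree less than $2d$ has the form $(1+x)^kp=\sigma_0+\sigma_1h$, where $k<2d$, $\deg\sigma_1<d$, and $\sigma_0,\sigma_1\ge0$ on $\mathbb R_+$. On $[3,4]$ we get $0\le\sigma_1\le3\cdot5^{2d}$. Hence $\sigma_1(0)\le B$ for a constant $B$ depending only on $d$. Evaluating the certificate at $0$ gives $1\le B|h(0)|$. This fails when $|h(0)|$ is small.

**(b) Degree $s+d$ is needed on an open set if $s\ge2$.** Let $N=\binom{s+1}2$ and $m=N+2$. Consider the convex polygon with vertices $z_i=(i,i^s)$, for $i=1,\dots,m$. Let the $h_j$ be its affine edge inequalities, multiplied by $(1+e^\top x)^{d-1}$.

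Let $p=x_2-x_1^s$. By strict convexity of $t^s$, the polynomial $p$ is positive on the polygon except at the vertices. Its derivative along each edge leaving a vertex is positive. So the vertices are corners, and Lemma 5 applies.

On the curve $(t,t^s)$, the $N$ monomials of degree less than $s$ become distinct powers of $t$. The monomials of degree at most $s$ give $N+s\ge m$ distinct powers. Descartes' rule of signs now has two consequences:

- no non-zero polynomial of degree less than $s$ vanishes at $N$ of the vertices;
- polynomials of degree at most $s$ take arbitrary values at the $m$ vertices.

Both properties persist for the points $z_i(h')$.

By the second property, for every $h'$ near $h$ some $p'$ near $p$ vanishes at all the $z_i(h')$. Lemma 5 gives $p'\in\mathcal P_s(S(h'))$. In any certificate for $p'$, Lemma 1 shows that $\lambda_1$ vanishes at the $N$ vertices off the first edge and is non-zero at the other two. By the first property, $\deg\lambda_1\ge s$. So the certificate has degree at least $s+d$.

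**(c) Degree $d+c+1$ is needed in codimension $c$ if $s=1$ and $d\ge2$.** Take the $m=c+3$ polynomials
$$x_1-1,\qquad 2c+5-2x_1-x_2,\qquad x_2-1+(x_1-j)(x_1-j-1)\quad(1\le j\le c+1).$$
Multiply each by a power of $1+e^\top x$ to reach degree $d$, and call the results $h_1,\dots,h_m$.

On $S(h)$ we have $1\le x_1\le c+2$. Indeed, suppose that $\eta=x_1-c-2>0$. The second constraint and $x_2\ge0$ give $\eta\le1/2$. The second and last constraints together give $\eta(\eta+1)\ge2\eta$, a contradiction.

The last $c+1$ constraints now show that $p=x_2-1$ is non-negative on $S(h)$, and that its zeros there are $z_i=(i,1)$ for $1\le i\le c+2$. Up to positive factors, the active gradients are $(1,0),(-1,1)$ at the first zero, $(1,1),(-2,-1)$ at the last, and $(1,1),(-1,1)$ at the others. All the zeros are therefore corners, and Lemma 5 applies.

Each constraint is active at no more than two of the $z_i$, so its values there can be varied freely. Hence $h'\mapsto(z_i(h'))_i$ is a submersion. The tuples $h'$ near $h$ for which these $c+2$ points are collinear thus form a submanifold of codimension $c$.

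Apply Lemma 3 to the tuples $h'$ with $h'_j(z_i)=0$ whenever $h_j(z_i)=0$. Since $d\ge2$, the only base points are the $z_i$, and nondegeneracy holds at these points for $h'$ near $h$. So the submanifold has a non-empty open part consisting of nondegenerate tuples.

For $h'$ in this part, let $p'$ be an equation, close to $p$, of the line through the points $z_i(h')$. Then $p'\in\mathcal P_1(S(h'))$ by Lemma 5. In any certificate for $p'$, the multiplier $\lambda_1$ vanishes at $c+1$ points of this line but not at $z_1(h')$. Hence $\deg\lambda_1\ge c+1$, and the certificate has degree at least $d+c+1$. ∎

### 4.2 The worst nondegenerate constraints

For linear $p$ and $n\ge2$, Theorem 1 gives degree less than $(n+m)d$ for every nondegenerate $h$. For large even $d$, about half of this can be necessary.

**Theorem 4.** *Let $n\ge2$ and $m\ge1$, and let $d\ge4$ be even. There is a nondegenerate $h\in\mathbb R_d[x]^m$ such that $p=x_n-1$ is non-negative on $S(h)$ and every certificate for $p$ has degree greater than $(n+m)(d/2-2)$.*

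*Proof.* Write $d=2r+2$, and let $A_j=\{(j-1)r+1,\dots,jr\}$. Define the grids
$$\Gamma_j=A_j\times\{1,\dots,r\}^{n-2}\times\{1\},\qquad \Gamma=\bigcup_{j=1}^m\Gamma_j.$$
Let
$$\chi_j(t)=\big(t-(j-1)r-\tfrac13\big)\big(jr+\tfrac23-t\big),$$
where the first factor is omitted if $j=1$ and the second if $j=m$. Then $\chi_j$ is positive on $A_j$ and negative on the other $A_i$. At every real $t$, some $\chi_j$ is positive.

Fix a transcendental number $\vartheta>0$, and put
$$\sigma_j=\prod_{a\in A_j}(x_1-a)^2+\sum_{i=2}^{n-1}\prod_{a=1}^r(x_i-a)^2,$$
$$h_j=\chi_j(x_1)\big((\vartheta+e^\top x)\,p-\sigma_j\big)-b_j^\top G_jb_j.$$
Here $b_j$ lists a basis of the polynomials in $\mathbb R_{r+1}[x]$ that vanish on $\Gamma_j$, and $G_j$ is a small positive definite matrix.

If $x\ge0$ and $p(x)<0$, then $h_j(x)<0$ whenever $\chi_j(x_1)>0$. So $p\ge0$ on $S(h)$. At each $z\in\Gamma_j$ we have $h_j(z)=0$, $h_i(z)>0$ for $i\ne j$, and
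$$\nabla h_j(z)=\chi_j(z_1)(\vartheta+e^\top z)\,e_n.$$
In particular, $h$ is nondegenerate at the points of $\Gamma$.

The grid $\Gamma_j$ is cut out by one univariate equation of degree at most $r$ in each variable. So the homogenized entries of $b_j$ have no other common zero in $\mathbb P^n$. By Lemma 3, we can choose the $G_j$ so that $h$ is nondegenerate.

Consider any certificate for $p$. By Lemma 1, $\lambda_1$ vanishes on $\Gamma\setminus\Gamma_1$, and
$$\lambda_1(z)=\frac{(1+e^\top z)^k}{\chi_1(z_1)(\vartheta+e^\top z)}\qquad(z\in\Gamma_1).$$
The tensor product of the highest-order divided differences on $\Gamma$ is a functional $f\mapsto\sum_{z\in\Gamma}\gamma_zf(z)$ with non-zero rational weights. It annihilates all polynomials of degree less than
$$T=mr-1+(n-2)(r-1).$$
Its value at $\lambda_1$ is $R(\vartheta)$, where $R$ is a rational function with rational coefficients. This function has a pole at $-n$, to which only $z=e$ contributes. Thus $R\ne0$, and so $R(\vartheta)\ne0$.

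Hence $\deg\lambda_1\ge T$. The certificate therefore has degree at least $d+T=(n+m)(r-1)+m+3$. ∎

## 5 Exact copositive reformulations in polynomial optimization

The reformulation in [6, Thm. 6] is shown to be exact under a positivity condition on the leading form of the objective, and attainment is not asserted. Under the hypotheses of Theorem 1, no condition on the objective is needed.

**Corollary 3.** *Let $h\notin\mathcal E_c$ be nondegenerate. For every $p\in\mathbb R_s[x]$,*
$$\inf_{x\in S(h)}p(x)=\sup\Big\{\gamma:\ (1+e^\top x)^{D_c-s}(p(x)-\gamma)=F(x,h(x)),\ F\in\mathcal P_{D_c}(\mathbb R^{n+m}_+)\Big\}.$$
*If this value is finite, the supremum is attained, whether or not the infimum is.*

*Proof.* By Theorem 1, a number $\gamma$ is feasible if and only if $p-\gamma\ge0$ on $S(h)$. ∎

## 6 Concluding remarks

For generic constraints, copositive certificates of degree $d+\max\{s,d\}$ describe the cone $\mathcal P_s(S(h))$ exactly. Unless $s=d=1$, this is the best bound in terms of $s$ and $d$. Among nondegenerate constraints, a need for $c$ further degrees occurs only in codimension at least $c$.

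We have not determined the best dependence on $c$ when $s\ge2$, nor closed the factor of two in Section 4.2. The proof gives no bound on the constant $C$ in (4). Finally, if $p$ has a zero on $S(h)$, then $F$ lies on the boundary of the copositive cone, so tests designed for the interior of that cone, such as Pólya's, need not verify it.

## References

[1] Baldi, L., Blekherman, G., Kozhasov, K., Plaumann, D., Reznick, B., and Sinn, R. (2026). Stubborn polynomials. arXiv:2602.01191.

[2] Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[3] Fletcher, R. (1970). A class of methods for nonlinear programming with termination and convergence properties. In Abadie, J., editor, *Integer and Nonlinear Programming*. North-Holland.

[4] Green, M. L. (1988). A new proof of the explicit Noether–Lefschetz theorem. *Journal of Differential Geometry*, 27:155–159.

[5] Heijmans-Kuryatnikova, O., Vera, J. C., and Zuluaga, L. F. (2026). Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821.

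[6] Kuryatnikova, O., Vera, J. C., and Zuluaga, L. F. (2019). Copositive certificates of non-negativity for polynomials on semialgebraic sets. arXiv:1909.06689, version of September 2019.

[7] Kuryatnikova, O., Vera, J. C., and Zuluaga, L. F. (2024). Reducing nonnegativity over general semialgebraic sets to nonnegativity over simple sets. *SIAM Journal on Optimization*, 34.

[8] Lazarsfeld, R. (2004). *Positivity in Algebraic Geometry I*. Springer.

[9] Mai, N. H. A., Lasserre, J.-B., and Magron, V. (2022). Positivity certificates and polynomial optimization on non-compact semialgebraic sets. *Mathematical Programming*, 194:443–485.

[10] Marshall, M. (2006). Representations of non-negative polynomials having finitely many zeros. *Annales de la Faculté des Sciences de Toulouse*, 15:599–609.

[11] Nie, J. (2014). Optimality conditions and finite convergence of Lasserre's hierarchy. *Mathematical Programming*, 146:97–121.

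[12] Nie, J. (2019). Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Mathematical Programming*, 178:1–37.

[13] Rockafellar, R. T. (1974). Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12:268–285.

[14] Scheiderer, C. (2000). Sums of squares of regular functions on real algebraic varieties. *Transactions of the American Mathematical Society*, 352:1039–1069.

[15] Spingarn, J. E. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430.
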